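# How much can the choice of weights improve subset-sum data compression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subset-sum data compression, a binary string of length $N$ is represented by its composition $(p,q)$ and by a sum of integer weights from $\{1,\ldots,L\}$. The scheme has been analyzed for random weights. We prove lower bounds that hold for all weights, for $p\ne1/2$ and rates $R=N^{-1}\log_2L$ up to some $R_0$ strictly above the entropy $h(p)$. In this range, we find the asymptotic minimum of the expected number of false solutions. It is smaller than the value for uniformly drawn weights by a factor of exactly $\sqrt3$. When $\min\{p,q\}<1/3$, we also find the least probability of ambiguous decoding up to a constant factor. The optimal error exponent is then $R-h(p)$ for $h(p)\le R\le R_0$. For the other $p\ne1/2$ we obtain a weaker bound on this probability. At $p=1/2$ the bounds are false.

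## 1. Introduction

Let $a_1,\ldots,a_N\in\{1,\ldots,L\}$. In the compression scheme of Sasamoto [1], a vector $\hat\sigma\in\{-1,+1\}^N$ is described by its composition and by $E(\hat\sigma)=\sum_ia_i\hat\sigma_i$. Let $T_m$ be the set of vectors with $m$ plus signs. Fix $p\in(0,1)$, put $q=1-p$ and $k=\lfloor Np\rfloor$, and let $\hat\sigma$ be uniform on $T_k$. The decoder finds
$$\Omega=\#\{\sigma\in T_k:\ E(\sigma)=E(\hat\sigma)\}$$
solutions, and decoding is ambiguous if $\Omega>1$.

Merhav [2] showed that for independent uniform weights and $L=2^{NR}$, the mean of $\Omega-1$ has exponential order $2^{N[h(p)-R]}$, where $h$ is the binary entropy. No choice of weights can move the phase transition below $h(p)$. Above the entropy, however, counting gives no obstruction, since an encoder that simply enumerates $T_k$ never fails. It is then natural to ask whether carefully designed weights can be much more reliable than random ones.

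We show that near the entropy there is very little to gain. From now on the weights are deterministic, and $\langle\cdot\rangle$ and $\Pr$ refer to $\hat\sigma$. By symmetry it suffices to treat $p<1/2$. Define
$$\lambda=\frac{\binom Nk}{L\sqrt{\pi Npq}}.$$

**Theorem 1.** *For every $p\in(0,1/2)$ there is $R_0>h(p)$ such that, as $N,L\to\infty$ with $L\le2^{NR_0}$,*
$$\min_{a}\langle\Omega\rangle=1+(1+o(1))\lambda .$$

Uniform weights give $1+(\sqrt3+o(1))\lambda$ on average. The best weights therefore save just $\frac12\log_23\approx0.79$ bits in $\log_2L$.

A lower bound on $\langle\Omega\rangle$ does not imply that decoding often fails, because the mean could come from a few very long lists of solutions. Our second result concerns the probability itself.

**Theorem 2.** *Let $p\in(0,1/2)$, and let $\nu\ge1$ satisfy $(p/q)^\nu<q/(1+p)$. There are $c>0$ and $R_0>h(p)$, depending on $p$ and $\nu$, such that for all large $N$, all $L\le2^{NR_0}$ and all weights,*
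$$\Pr\{\Omega>1\}\ge c\min\{1,\lambda\}^\nu .$$
*In particular, one may take $\nu=1$ when $p<1/3$.*

Since $\Pr\{\Omega>1\}\le\langle\Omega\rangle-1$, for $p<1/3$ the random weights of [2] are optimal in this range up to a constant factor.

Some restriction on $p$ and $R$ is necessary. The weights $a_i=2^{i-1}$ give $\Omega\equiv1$, so $R_0$ cannot reach 1. The same weights violate both bounds at $p=1/2$, where they have $\lambda$ of order $1/N$. We do not optimize $R_0$. We also leave open the best constant in Theorem 2, and whether $\nu=1$ is possible for $1/3\le p<1/2$.

Earlier statistical-mechanical work, such as [1–3], treats random weights. The closest result we know for arbitrary weights is due to Chakraborty [4]. It concerns $k=\lfloor N/2\rfloor$ and states that, for some absolute $\varepsilon>0$, sums in an abelian group of order at most $(1+\varepsilon)\binom Nk$ have $\langle\Omega\rangle\ge1+\varepsilon$ for large $N$. In channel coding, Barg and McGregor [5] and Burnashev [6] proved the random coding exponent of the binary symmetric channel tight on intervals below the critical rate. Those results are analogous to Theorem 2, but they concern addition modulo 2 and determine exponents only.

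Our method compares $T_k$ with larger type classes, in which collisions are forced. This is in the spirit of the Elias–Bassalygo bound, and collisions in different type classes are also compared in [4]. Section 2 uses Delsarte's linear programming principle [7], applied to error exponents in [8], together with a low-frequency estimate like that of Elkies [9]. In Section 3 we construct a truncated count of collisions that is monotone from one type class to the next. The truncation is Huber's function [10], used as in real interpolation between $L^1$ and $L^2$.

## 2. The Expected Number of Solutions

We identify $\sigma$ with the set $x=\{i:\sigma_i=+1\}$. For $x,x'\in T_m$, let $w=|x\setminus x'|$ and $d=1_x-1_{x'}$. The two sums agree if and only if $a\cdot d=0$. A given $d$, with $w$ entries $+1$ and $w$ entries $-1$, is the difference of
$$n_m(w)=\binom{N-2w}{m-w}$$
ordered pairs in $T_m$.

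Fix a small $\rho>0$. Positive constants $c,C$ may depend on fixed parameters, including $\rho$, but not on $N$, $L$, the weights or the type class. Constants in $O(\rho)$ and $O(\rho^2)$ depend only on $p$. We use only the classes with $k\le m\le k+\rho^5N$, and measure distance by
$$z=pq+\rho^2-w/N\in[-1,1].$$
In these classes, $m(N-m)/N^2\le pq+\rho^2/2$. The inner product of $1_x-\frac mN\mathbf 1$ and $1_{x'}-\frac mN\mathbf 1$ is $m(N-m)/N-w$. Hence $z$ is a positive semidefinite kernel on $T_m$. By the Schur product theorem, so is every entire power series in $z$ with nonnegative coefficients.

Ratios of pair counts in adjacent classes have the form
$$g(z)=\frac{\alpha+z}{\beta+z},\qquad|\alpha-p^2|\le2\rho^2,\quad|\beta-q^2|\le2\rho^2.\tag{1}$$
Put $\psi(y)=\ln g(y^2)$ and $\kappa=p^{-2}-q^{-2}>0$. In Appendix A we show that, for small $\rho$,
$$\psi'(\rho)=(2\kappa+O(\rho^2))\rho,\qquad\psi''(\rho)=2\kappa+O(\rho^2),\tag{2}$$
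$$\psi(y)\ge\psi(\rho)+\psi'(\rho)(y-\rho)+c(y-\rho)^2,\qquad0\le y\le1.\tag{3}$$

Let $r(d)=n_k(w)/|T_k|^2$ be the law of the difference of two independent uniform elements of $T_k$. Then
$$\langle\Omega\rangle-1=|T_k|\sum_{d\ne0:\ a\cdot d=0}r(d).\tag{4}$$
We shall replace $r$ by a function that has a nonnegative Fourier transform and nearly the same mass, but is exponentially smaller at $d=0$.

Take $m=k+\lfloor\rho^5N\rfloor$. For $z=y^2$ write
$$\frac{n_k(w)}{n_m(w)}=\prod_{l=k}^{m-1}\frac{l+1-w}{N-l-w}=e^{\Psi(y)}.$$
Each factor has the form (1), so the product defines an increasing negative function $\Psi$ on $[0,1]$. Its first two derivatives at $\rho$ are positive and of order $N$, and $\Psi'''=O(N)$. If $\ell$ is its tangent at $\rho$, then (3) gives
$$\Psi(y)\ge\ell(y)+cN(y-\rho)^2.\tag{5}$$

The odd entire function
$$S_o(x)=2(\cosh\sqrt x-\cos\sqrt x)=4\sum_{n\ \rm odd}\frac{x^n}{(2n)!}$$
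satisfies $|S_o(u^2)-e^u|\le3$ for $u\ge0$. Let $Z$ be standard normal, let $t=\Psi'(\rho)+\sqrt{\Psi''(\rho)}\,Z$, and set
$$P(z)=\mathbf E\left[e^{\Psi(\rho)-t\rho}S_o(t^2z);\ |Z|\le N^{0.1}\right].$$
This is an odd power series with nonnegative coefficients. For $0\le y\le1$,
$$P(y^2)=e^{\ell(y)}\,\mathbf E\left[e^{\sqrt{\Psi''(\rho)}Z(y-\rho)};\ |Z|\le N^{0.1}\right]+O\left(e^{\ell(0)+CN^{0.6}}\right).$$
By (5) at $y=0$ and the monotonicity of $\Psi$, the error is $O(e^{\Psi(y)-cN})$. For the main term there are two cases.

- If $|y-\rho|\le N^{-0.35}$, the expectation is at most $e^{\Psi''(\rho)(y-\rho)^2/2}$. Taylor's formula gives $P(y^2)\le(1+o(1))e^{\Psi(y)}$. This is an asymptotic equality when $|y-\rho|\le N^{-0.45}$, since the exponential tilt then shifts $Z$ by only $O(N^{0.05})$.
- If $|y-\rho|>N^{-0.35}$, the expectation is at most $e^{CN^{0.6}|y-\rho|}$. Then (5) gives $P(y^2)\le e^{\Psi(y)-cN(y-\rho)^2}$, with a smaller $c$.

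Define $f(d)=n_m(w)P(z)/|T_k|^2$ on the differences of $T_m$, and $f=0$ elsewhere. Then
$$f\le(1+o(1))\,r,\qquad f(0)\le\frac{e^{-cN}}{|T_k|},\qquad\sum_d|f(d)-r(d)|=o(1).\tag{6}$$
The first two statements follow from the two cases and from $f\le0$ for $z<0$.

For the third, note that under $r$ the variable $w$ is hypergeometric, with mean $Npq+O(1)$ and variance at most $N/8$. The window $|y-\rho|\le N^{-0.45}$ thus has mass $1-o(1)$. As $f\ge0$ for $z\ge0$, only the contribution of $|f|$ on $z<0$ remains. Hoeffding's inequality [11] bounds the probability that a hypergeometric variable with $m$ draws deviates from its mean by $u$, in a given direction, by $e^{-2u^2/m}$. So at most a fraction $e^{-\rho^4N}$ of the pairs in $T_m$ have $z<0$. Since $|P(z)|\le P(1)\le2$,
$$\sum_{d:\ z<0}|f(d)|\le2\frac{|T_m|^2}{|T_k|^2}e^{-\rho^4N}\le2p^{-2\rho^5N}e^{-\rho^4N}=o(1)$$
for small $\rho$. This proves (6).

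Because $P(z)$ is positive semidefinite on $T_m$,
$$\hat f(\omega)=\sum_df(d)e^{i\omega a\cdot d}=\frac1{|T_k|^2}\sum_{x,x'\in T_m}P(z)\,e^{i\omega a\cdot1_x}e^{-i\omega a\cdot1_{x'}}\ge0.$$
From (4) and (6),
$$(1+o(1))(\langle\Omega\rangle-1)\ge|T_k|\int_{-\pi}^{\pi}\frac{d\omega}{2\pi}\hat f(\omega)-e^{-cN}.\tag{7}$$
We keep only $|\omega|\le B/(L\sqrt N)$, with $B$ fixed, and use $\hat f\ge\hat r-o(1)$.

Given $w$, a sample from $r$ is obtained by drawing $w$ disjoint pairs $\{i_l,j_l\}$ and orienting each by a fair coin. Therefore
$$\hat r(\omega)=\mathbf E\prod_{l=1}^w\cos\left(\omega(a_{i_l}-a_{j_l})\right).$$
The arguments tend to zero uniformly. Also $\mathbf E(a_{i_l}-a_{j_l})^2\le\frac N{N-1}\cdot\frac{L^2}2$, since the empirical variance of the weights is at most $L^2/4$. By Jensen's inequality,
$$\hat r(\omega)\ge\exp\{-(1+o(1))\,\omega^2L^2Npq/4\}.$$
Letting $N\to\infty$ and then $B\to\infty$, the integral term in (7) is at least $(1-o(1))\lambda$, uniformly in the weights. If $R_0-h(p)$ is small enough, then $e^{-cN}=o(\lambda)$. This is the lower bound of Theorem 1.

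The variance estimate suggests placing half of the weights near each end of $\{1,\ldots,L\}$. Appendix B shows that this attains the bound, which completes the proof.

## 3. The Probability of Ambiguous Decoding

Fix $\nu$ as in Theorem 2. Choose $\zeta\in(p/q,1)$ and $c_0\in(0,1)$ with $\zeta^\nu(1+p)/q<1-c_0$. Put $C_0=4/p$ and $c_1=c_0^3/(4C_0^2)$. Then choose $0<\delta\le c_1/3$ so small that
$$(1+\delta)\zeta^\nu\frac{1+p}q<1-c_0,\qquad\frac{(1+\delta)^4}{(1-\delta)^3}\cdot\frac pq<\zeta.\tag{8}$$

This time we move through the type classes one at a time. For $0\le j\le\rho^5N$ let
$$m_j=k+j,\qquad p_j=\frac{m_j}N=1-q_j,\qquad g_j(z)=\frac{m_j-w}{N-m_j-w}.$$
Each $g_j$ has the form (1). We take $\rho$ small enough for the first inequality in (8) to hold with $p_j,q_j$ in place of $p,q$.

In Appendix C we construct, for small $\rho$ and large $N$, numbers $s_j>0$ and entire power series $K_j(z)$ with nonnegative coefficients. For a subset $\mathcal B$ of one of our type classes, write
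$$\|\mathcal B\|_j^2=\sum_{x,x'\in\mathcal B}K_j(z)\ \ge\ K_j(0)|\mathcal B|^2.$$
The construction has the following properties.

- **(a)** $K_{j+1}(z)\le g_j(z)K_j(z)-s_j$ for $0\le w\le m_j$.
- **(b)** $\|\mathcal B\|_{j+1}\le(1+\delta)(p_j/q_j)\|\mathcal B\|_j$.
- **(c)** $\|\mathcal B'\|_j\le3\|\mathcal B\|_j$ whenever $\mathcal B'\subseteq\mathcal B$.
- **(d)** $K_j(1)\le C[(1+\delta)p/q]^{2j}$, while $K_j(0)$ and $s_j$ are at least $c[(1-\delta)p/q]^{2j}$.
- **(e)** $\|\{x\in T_{m_j}:i\in x\}\|_j\ge c|T_k|$ for every $i$.

Let $D_j\le K_j(1)$ be the value of $K_j$ at $w=0$. Then $\|\mathcal B\|_j^2-D_j|\mathcal B|$ is a weighted count of distinct pairs in $\mathcal B$.

To limit the influence of long lists, we replace the square by Huber's function $H_\tau(v)=v^2-(v-\tau)_+^2$, for $v\ge0$. It is convex and nondecreasing, and satisfies
$$2\tau v-\tau^2\le H_\tau(v)\le\min\{v^2,2\tau v\},\qquad H_\tau((1+\delta)v)\le(1+3\delta)H_\tau(v).$$
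For a Euclidean vector $V$,
$$H_\tau(|V|)=\min_{V=V'+V''}\left(|V'|^2+2\tau|V''|\right).\tag{9}$$

Let $\Gamma\ge1$ and $J_0$ be large constants, and let $J$ be the least integer with $J\ge J_0$ and $\zeta^J\le\lambda$. If $R_0-h(p)<\rho^5\log_2(1/\zeta)$, then $J\le\rho^5N$ for large $N$. For $0\le j\le J$ define
$$\Theta_j=\Gamma\zeta^{J}\zeta^{\nu(j-J)}\ \ge\ \Gamma\zeta^j,$$
$$F_{j,\tau}(\mathcal B)=\begin{cases}H_\tau(\|\mathcal B\|_j)-D_j|\mathcal B|,&|\mathcal B|\ge2,\\0,&|\mathcal B|\le1,\end{cases}\qquad F_j=\frac1{\Theta_j}\int_0^{\Theta_j}F_{j,\tau}\,d\tau .$$
For all sets, including singletons,
$$H_\tau(\|\mathcal B\|_j)-D_j|\mathcal B|\le F_{j,\tau}(\mathcal B)\le H_\tau(\|\mathcal B\|_j).\tag{10}$$

For $\mathcal C\subseteq T_{m_j}$, let $\mathcal C_i^+$ consist of the members that contain $i$, and $\mathcal C_i^-$ of the others. Let $\mathbf E_i$ denote the average over $i\in\{1,\ldots,N\}$. The main step is to prove that, if $\Gamma$ is large enough, then for every $j<J$ and every $\mathcal C$,
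$$\mathbf E_iF_{j+1}(\mathcal C_i^-)\le\mathbf E_iF_j(\mathcal C_i^+).\tag{11}$$

We may assume $n=|\mathcal C|\ge2$. Since $\Theta_{j+1}=\zeta^\nu\Theta_j$, we must show $\int_0^{\Theta_j}G(\tau)\,d\tau\ge0$, where
$$G(\tau)=\mathbf E_iF_{j,\tau}(\mathcal C_i^+)-\mathbf E_iF_{j+1,\zeta^\nu\tau}(\mathcal C_i^-).$$
Take vectors $u_x$ with Gram matrix $K_j$, and put
$$V=\sum_{x\in\mathcal C}u_x,\qquad V_i=\sum_{x\in\mathcal C_i^+}u_x,\qquad b=\mathbf E_i|V_i|.$$
Every $x$ has $m_j$ elements, so $\mathbf E_iV_i=p_jV$. Using also (c),
$$b\ge p_j|V|\ge p_j\sqrt{K_j(0)}\,n,\qquad|V_i|\le3|V|\le C_0b.\tag{12}$$

Consider the linear map
$$(v_i)\mapsto\left(\frac{\mathbf E_lv_l-p_jv_i}{q_j}\right)$$
on families of vectors. It fixes constant families and multiplies those of mean zero by $-p_j/q_j$. It is therefore a contraction in $L^2$. Its norm in $L^1$ is at most $(1+p_j)/q_j$. It sends $(V_i)$ to $W_i=(p_j/q_j)(V-V_i)$. Applying it to the optimal decompositions in (9), and using (8), we obtain
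$$\mathbf E_iH_{\zeta^\nu\tau}(|W_i|)\le\mathbf E_iH_\tau(|V_i|),\qquad(1+\delta)\zeta^\nu\,\mathbf E_i|W_i|\le(1-c_0)b.\tag{13}$$
By (b) and (10),
$$G(\tau)\ge\mathbf E_iH_\tau(|V_i|)-\mathbf E_iH_{\zeta^\nu\tau}((1+\delta)|W_i|)-D_jn.$$

We now bound $G$ in three ways.

1. For all $\tau$, the first part of (13) gives $G(\tau)\ge-6\delta\tau b-D_jn$.
2. For $\tau\le c_0b$, the second part gives $G(\tau)\ge2\tau b-\tau^2-2\tau(1-c_0)b-D_jn\ge c_0\tau b-D_jn$.
3. For $\tau\ge C_0b$, (12) shows that $F_{j,\tau}(\mathcal C_i^+)$ equals the sum of $K_j$ over distinct ordered pairs in $\mathcal C_i^+$. Also, $F_{j+1,\zeta^\nu\tau}(\mathcal C_i^-)$ is at most the corresponding sum of $K_{j+1}$ in $\mathcal C_i^-$. A pair lies in $\mathcal C_i^+$ for $m_j-w$ values of $i$, and in $\mathcal C_i^-$ for $N-m_j-w$ values. By (a), $G(\tau)\ge(q_j-p_j)s_jn(n-1)\ge cs_jn$.

Let $\tau'=\min\{\Theta_j,C_0b\}$. We use the second bound on $[0,c_0\tau'/C_0]$ and the first on the rest of $[0,\tau']$:
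$$\int_0^{\tau'}G\,d\tau\ge(2c_1-3\delta)b\tau'^2-D_jn\tau'\ge\tau'(c_1b\tau'-D_jn).$$
Put $\tau''=D_j/(c_1p_j\sqrt{K_j(0)})$. If $\tau'\ge\tau''$, the right side is nonnegative by (12), and the third bound covers the rest of the integral.

Suppose instead that $\tau'<\tau''$. By (d) and (8), both $\tau''$ and $D_j\tau''/s_j$ are at most $C\zeta^j$, with $C$ independent of $\Gamma$. For large $\Gamma$ we then have $\tau'<\Theta_j/2$, and the third bound gives
$$\int_0^{\Theta_j}G\,d\tau\ge n\left(cs_j\Theta_j/2-D_j\tau''\right)\ge0.$$
This proves (11).

The weights enter only now. Partition $T_{m_j}$ into lists $\mathcal C$ according to the value of $\sum_{l\in x}a_l$, and let
$$\Phi_j=\mathbf E_i\sum_{\mathcal C}F_j(\mathcal C_i^+).$$
Adjoining $i$ adds $a_i$ to every sum and preserves all distances. It therefore maps the nonempty sets $\mathcal C_i^-$ of $T_{m_j}$ bijectively onto the nonempty sets $\mathcal C_i^+$ of $T_{m_{j+1}}$. Summing (11) over the lists gives
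$$\Phi_J\le\Phi_{J-1}\le\cdots\le\Phi_0.$$

At the lower end, only lists with at least two members contribute. Since $\|\mathcal B\|_0\le\sqrt{D_0}\,|\mathcal B|$,
$$\Phi_0\le C\,\Theta_0|T_k|\Pr\{\Omega>1\}.\tag{14}$$

At the upper end, fix $i$ and let $\mathcal U=\{x\in T_{m_J}:i\in x\}$. By permutation symmetry, all $u_x$ with $x\in\mathcal U$ have the same inner product with their sum. By Cauchy–Schwarz and (e), every $\mathcal B\subseteq\mathcal U$ satisfies
$$\|\mathcal B\|_J\ge\frac{|\mathcal B|}{|\mathcal U|}\|\mathcal U\|_J\ge c|T_k|\frac{|\mathcal B|}{|\mathcal U|}.$$
The subset sum has variance at most $NL^2/8$ on $\mathcal U$. As in the Erdős–Moser argument, Chebyshev's inequality puts at least half of $\mathcal U$ in at most $Q=L\sqrt N+1$ lists.

The function $\bar H=\Theta_J^{-1}\int_0^{\Theta_J}H_\tau\,d\tau$ is convex, vanishes at 0, and satisfies $\bar H(v)\ge\frac12v\min\{v,\Theta_J\}$. Also $|\mathcal U|\le C(q/p)^J|T_k|$. By (10), Jensen's inequality and (d),
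$$\Phi_J\ge Q\,\bar H\!\left(\frac{c|T_k|}Q\right)-D_J|\mathcal U|\ge|T_k|\left(c\min\{\lambda,\Theta_J\}-C\left[(1+\delta)^2\frac pq\right]^J\right).$$
The minimum is at least $\zeta^J$. For large $J_0$, (8) gives $\Phi_J\ge c|T_k|\zeta^J$. Comparing with (14),
$$\Pr\{\Omega>1\}\ge\frac{c\,\zeta^J}{\Theta_0}=\frac c\Gamma\zeta^{\nu J}\ge c'\min\{1,\lambda\}^\nu,$$
which proves Theorem 2.

We end with two consequences.

*1. The cost of reliability.* Let $p<1/3$ and $e^{-cN}\le\varepsilon\le c$, with $c$ small enough. By Theorem 2 and Appendix B, the least $L$ that permits $\Pr\{\Omega>1\}\le\varepsilon$ satisfies
$$\log_2L=Nh(p)-\log_2N+\log_2(1/\varepsilon)+O(1).$$

*2. Modular and multiple sums.* Suppose the encoder sends $\sum_{i\in x}a_i$, computed in a finite abelian group $\mathcal G$ with $|\mathcal G|\le2^{NR_0}$. Both lower bounds hold with $\lambda=\binom Nk/|\mathcal G|$. In (7), replace the integral by the average over characters and keep the trivial character. In the last step of Section 3, take $Q=|\mathcal G|$. Uniform weights give $\langle\Omega\rangle-1\le\lambda$ on average, so here even the factor $\sqrt3$ cannot be gained.

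## Appendix

### A. Proof of (2) and (3)

We have $\psi'(y)=2y\chi(y^2)$, where
$$\chi(z)=(\ln g)'(z)=\frac{\beta-\alpha}{(\alpha+z)(\beta+z)}.$$
On $[0,1]$, $\chi$ is bounded away from zero and has bounded derivatives, uniformly for small $\rho$. For $|z|\le\rho^2$ it equals $\kappa+O(\rho^2)$. This gives (2). Moreover,
$$\frac{\psi'(y)-\psi'(\rho)}{y-\rho}=2\chi(y^2)+2\rho\,\frac{\chi(y^2)-\chi(\rho^2)}{y-\rho}\ge2\min_{[0,1]}\chi-O(\rho)>0.$$
Integration gives (3).

### B. Two Ensembles of Weights

For i.i.d. weights with characteristic function $\varphi$, the probability that $a\cdot d=0$ is $\int_{-\pi}^\pi|\varphi|^{2w}\,d\omega/2\pi$.

Fix a small $\varepsilon>0$ and put $L'=\lceil\varepsilon L\rceil$. Let $a_i=U_i+(L-L')X_i$, where $U_i$ is uniform on $\{1,\ldots,L'\}$ and $X_i$ is an independent fair bit. Then $|\varphi(\omega)|=|\cos((L-L')\omega/2)|\,|\varphi_U(\omega)|$. For $w\ge1$, the range $|\omega|\le\pi/(L-L')$ contributes at most
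$$\frac1{L-L'}\binom{2w}w4^{-w}\le\frac1{(L-L')\sqrt{\pi w}}.$$
On the remaining range, $L'|\omega|\ge\pi\varepsilon$. Once $L'\ge2$, we have there
$$|\varphi_U(\omega)|=\left|\frac{\sin(L'\omega/2)}{L'\sin(\omega/2)}\right|\le1-c_\varepsilon$$
for some $c_\varepsilon>0$. By Parseval's identity, this range contributes at most $(1-c_\varepsilon)^{2w-2}/L'$.

Under $r$, the ratio $w/N$ is exponentially concentrated at $pq$. By (4), the ensemble average of $\langle\Omega\rangle-1$ is at most $(1+o(1))\lambda/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives the upper bound of Theorem 1.

For uniform weights, $a\cdot d$ has variance $w(L^2-1)/6$. The integral is at most $1/L$ for $w\ge1$. By Laplace's method in the variable $L\omega$, it is $(1+o(1))\sqrt3/(L\sqrt{\pi w})$ as $w,L\to\infty$. This gives the value $(\sqrt3+o(1))\lambda$ quoted in the Introduction.

### C. Construction of the Kernels $K_j$

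Let $S(x)=2\cosh\sqrt x-\cos\sqrt x$. Its $n$th coefficient is $1/(2n)!$ for even $n$ and $3/(2n)!$ for odd $n$. We need three facts.

- $S$ is increasing on the real line, since $S(-u^2)=2\cos u-\cosh u$ decreases for $u>0$. Also $S(0)=1$ and $S(-4)<-1$.
- For $u\ge0$, we have $|S(u^2)-e^u|\le3$, $|S(-u^2)+e^u/2|\le3$ and $S(u^2)\ge e^u/2$.
- The even part $S_e$ is positive, and $S\le8S_e$. This is clear for $x\le0$. For $x=u^2$ it reads $2\cosh u+5\cos u\ge0$, which holds because $\cosh(\pi/2)>5/2$.

Write $\psi_j(y)=\ln g_j(y^2)$ and $\Pi_j=\prod_{l<j}g_l(\rho^2)$. Let $t_0=\rho^{-2}$ and $t_{j+1}=t_j+\psi_j'(\rho)$. Let $z_j\in(-4\rho^4,0)$ be the zero of $S(t_0^2z)+1/(j+1)$. With a small constant $\varepsilon\in(0,1)$, define
$$K_j(z)=A_j\left[S(t_0^2z)+\frac1{j+1}\right]+B_jS(t_j^2z),$$
$$A_0=1,\qquad A_{j+1}=g_j(z_j)A_j,\qquad B_j=\varepsilon\Pi_je^{-t_j\rho},\qquad s_j=\frac{A_{j+1}}{2(j+2)^2}.$$
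The second term of $K_j$ supplies (e). The first absorbs the errors that the second makes in (a).

Put $\gamma=\kappa\rho^2$. By Appendix A, for small $\rho$ we have $1.99\gamma\le\rho\psi_j'(\rho)\le2.01\gamma$, and $0.995\kappa\le(\ln g_j)'\le1.005\kappa$ on $|z|\le\rho^2$. Consequently,
$$A_j\ge\Pi_je^{-1.01\gamma j}\ge B_j,\qquad\frac{A_{j+1}}{A_j},\ \frac{B_{j+1}}{B_j}=(1+O(\rho))\frac{p^2}{q^2}<1.\tag{15}$$

*Proof of (a).* On $0\le w\le m_j$, the function $g_j$ is increasing in $z$ and takes values in $[0,1]$. So $g_j(z)-g_j(z_j)$ has the same sign as the bracket in $K_j$. The first terms therefore contribute to $g_jK_j-K_{j+1}$ at least
$$A_{j+1}\left(\frac1{j+1}-\frac1{j+2}\right)\ge2s_j.$$
It remains to show that $\Delta=B_{j+1}S(t_{j+1}^2z)-g_j(z)B_jS(t_j^2z)$ is at most $s_j$. Put $y=\sqrt{|z|}$ and
$$\tilde g(y)=\frac{B_{j+1}e^{t_{j+1}y}}{B_je^{t_jy}}=g_j(\rho^2)e^{\psi_j'(\rho)(y-\rho)}.$$
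If $z\ge0$, then $\tilde g(y)\le g_j(z)$ by (3), so $\Delta\le6B_j$. If $z<0$, then
$$\Delta\le\tfrac12B_je^{t_jy}\left(g_j(z)-\tilde g(y)\right)+6B_j.$$
When $y\ge0.45\rho$, the first term is nonpositive, because
$$g_j(z)\le g_j(\rho^2)e^{-1.19\gamma}\le g_j(\rho^2)e^{-1.11\gamma}\le\tilde g(y).$$
In all cases, therefore,
$$\Delta\le7B_je^{0.45t_j\rho}\le7\varepsilon\Pi_je^{-1.09\gamma j}\le7\varepsilon A_je^{-0.08\gamma j}.$$
This is at most $s_j$ for every $j$ if $\varepsilon$ is small enough in terms of $p$ and $\rho$.

*Proof of (b).* Every sum $\sum_{x,x'\in\mathcal B}z^n$ is nonnegative, so we may compare coefficients. The first term of $K_{j+1}$ is handled by (15). So are the degrees $n\le4t_j$ of the second term, since for them
$$(t_{j+1}/t_j)^{2n}\le e^{8\psi_j'(\rho)}=1+O(\rho).$$
For $n>4t_j\ge2t_{j+1}$, we have $t_{j+1}^{2n}/(2n)!\le(e/4)^{2n}$. As $|z|\le1$ and $t_j\ge\rho^{-2}$, these degrees contribute at most $O(\rho)A_j|\mathcal B|^2\le O(\rho)\|\mathcal B\|_j^2$. Thus $\|\mathcal B\|_{j+1}^2\le(1+O(\rho))(p_j/q_j)^2\|\mathcal B\|_j^2$, which gives (b) for small $\rho$.

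*Proof of (c) and (d).* The even part $K_j^e$ is nonnegative, $K_j\le8K_j^e$, and the odd part is positive semidefinite. Hence
$$\sum_{x,x'\in\mathcal B}\max\{K_j,0\}\le8\sum_{x,x'\in\mathcal B}K_j^e\le8\|\mathcal B\|_j^2.\tag{16}$$
This implies (c). Property (d) follows, for small $\rho$, from (15) and $t_j=t_0+O(\rho)j$.

*Proof of (e).* By symmetry, the squared norm in (e) equals its average over $i$, which is
$$\sum_dn_{m_j}(w)\frac{m_j-w}NK_j(z).$$
By (16), this is at least one eighth of the part with $|w-Npq|\le\sqrt N$. In that part, $z=y^2$ with $|y-\rho|\le C/\sqrt N$, and
$$n_{m_j}(w)(m_j-w)=\frac{n_k(w)(k-w)}{\prod_{l<j}g_l(z)}.$$
Taylor's formula and the definition of $K_j$ give
$$\prod_{l<j}g_l(z)\le C\,\Pi_je^{(t_j-t_0)(y-\rho)},\qquad K_j(z)\ge\frac\varepsilon2\Pi_je^{t_j(y-\rho)}.$$
Since $(k-w)/N\ge p^2/2$, each such $d$ contributes at least $c\,n_k(w)$. By Chebyshev's inequality, these $d$ account for at least half of $\sum_dn_k(w)=|T_k|^2$. This proves (e).
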